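# Accuracy of the likelihood over long time intervals in incomplete data models defined by Lorenz-type differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression function solves an ordinary differential equation (ODE), inference is carried out on an approximate model built with a numerical scheme of step size $h$ and order $p$. The available bounds on the resulting likelihood error grow exponentially with the number $J$ of equally spaced observations. For a chaotic system they cover only $J=O(\log(1/h))$. We consider geometric Lorenz attractors with a non-resonant saddle, a $C^{1+a}$ stable foliation and a locally eventually onto quotient map. The initial state is random and non-observed, with a regular density, the noise is Gaussian and the step size is constant. At every noise level and for every $\delta>0$, the squared Hellinger distance between the exact and approximate laws of the data is at most $CJh^{pr-\delta}$. Here $r=\min(2,\lambda_u/\lambda_s)$, where $\lambda_u$ and $-\lambda_s$ are the unstable and weak stable eigenvalues of the saddle. For the classical Lorenz equations $r=2$, so likelihoods and posterior distributions of the parameters remain accurate for almost $h^{-2p}$ observations. Examples show that neither term of the minimum can be improved over all schemes of order $p$ and all noise levels.

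KEYWORDS: Bayesian estimation, Hellinger distance, Incomplete data model, Lorenz attractor, Marginal likelihood, ODE integration

## 1 Introduction

Let $y_1,\dots,y_J$ be noisy measurements of the solution of an ODE depending on a non-observed random vector $\phi$. Their likelihood is an integral over $\phi$, and any algorithm that evaluates it replaces the solution by a numerical one. Donnet and Samson (2007) prove that this changes the likelihood and the posterior distribution by at most $Ch^p$. Related results are given by Xue et al. (2010) for least squares, by Capistrán et al. (2016) for Bayes factors, and by Lie et al. (2018) and Abdulle and Garegnani (2020) for randomized solvers. Creswell et al. (2024) illustrate the practical consequences of solver error.

These analyses compare the exact and numerical trajectories issued from the same $\phi$. Their constants come from Gronwall's lemma and grow exponentially with the length of the record. For a chaotic system the growth is real: the two trajectories separate after a time of order $\log(1/h)$. Much longer records are nevertheless analysed, the equations of Lorenz (1963) being the usual test case.

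The theory of dynamical systems does not close this gap. McGoff et al. (2015) prove consistency of maximum likelihood, and Oljača et al. (2021) prove filter stability, for uniformly hyperbolic maps evaluated exactly. Lorenz attractors are not structurally stable (Guckenheimer and Williams, 1979), and their approximate trajectories need not stay close to any exact one (Komuro, 1985). Their invariant measures depend continuously on the vector field (Alves and Soufi, 2014), but this does not control the joint law of a long record.

Our objective is to determine how long a record may be before the solver affects inference. We take $\phi$ to be the initial state and show that integrating over it turns exponential growth of the error into linear growth. Under the assumptions of Section 2, the two models are indistinguishable up to $J=h^{-pr+\delta}$, with $r=\min(2,\lambda_u/\lambda_s)$.

Two errors have to be controlled. First, the solver produces sequences of left and right turns that no exact solution can follow. They arise from close passages by the saddle, whose frequency determines $r$. Second, the numerical clock drifts, and the accumulated drift can be large long before $J=h^{-2p}$. We prove that the measurement noise hides this drift, however small its variance.

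Section 2 defines the two models. Section 3 states the bound and its optimality. Section 4 derives the consequences for estimation, and Section 5 treats the Lorenz equations. The main proofs are in the appendices.

## 2 Models and notations

### 2.1 An incomplete data model with a Lorenz attractor

Let $F$ be a $C^\infty$ vector field on $\mathbb R^3$ with flow $f(t,\cdot)$, and let $H$ be a $C^\infty$ function, scalar or vector valued. The sampling interval is the unit of time. The exact model is
$$y_j=H(f(j,\phi))+\varepsilon_j,\quad 1\le j\le J,\qquad \varepsilon_j\sim\mathcal N(0,\sigma^2\mathrm{Id}),\qquad \phi\sim\pi, \tag{$\mathcal M$}$$
with $\sigma>0$ and with $\phi,\varepsilon_1,\varepsilon_2,\dots$ independent.

- **Assumption H1.** $F$ has a geometric Lorenz attractor, in the following sense.

  (a) There is an equilibrium $o$ with eigenvalues $\lambda_u>0>-\lambda_s>-\lambda_{ss}$, where $\lambda_s<\lambda_u$ and $\lambda_{ss}>2\lambda_s$. It is non-resonant: no eigenvalue is a sum of two or more eigenvalues, repetitions allowed.

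  (b) There is a compact piece $\Sigma$ of a smooth surface transverse to $F$, divided in two by a curve $\Gamma$. The orbits of $\Gamma$ go directly to $o$, outside its strong stable manifold. The other orbits return to $\Sigma$. The return map $P$ is smooth on each side of $\Gamma$, and the closure of its image is interior to $\Sigma$. Its limits at $\Gamma$, called the tips, are the points where the two unstable separatrices first meet $\Sigma$.

  (c) The strong stable foliation is $C^{1+a}$ for some $a>0$. It induces on $\Sigma$ an invariant, uniformly contracted foliation $\{x=\text{const}\}$, in a $C^{1+a}$ chart $(x,z)\in I\times[-1,1]$ with $\Gamma=\{x=0\}$. A continuous closed cone field transverse to the leaves is mapped into its interior by $P$, including in the limit at the tips.

  (d) The quotient map $T:I\setminus\{0\}\to I$ satisfies $(T^n)'\ge c\vartheta^{-n}$ for some $\vartheta<1$, and
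  $$T(0^-)=1,\quad T(0^+)=-1,\quad T(1)\in(0,1),\quad T(-1)\in(-1,0).$$
  It is locally eventually onto: every open subinterval of $(-1,1)$ has an iterated image containing $(0,1)$.

Let $\mathcal O$ be the open set of points whose forward orbit crosses the interior of $\Sigma$. It contains almost every point of the basin of the attractor.

- **Assumption H2.** $\pi$ has compact support in $\mathcal O$, and $\sqrt\pi$ is Lipschitz.

We set
$$\alpha=\lambda_s/\lambda_u\in(0,1),\qquad r=\min(2,1/\alpha).$$

### 2.2 The approximate model

- **Assumption H3.** The scheme is a one-step method $\Psi_h(\phi)$, of class $C^\infty$ in $(h,\phi)$ up to $h=0$. It satisfies $\Psi_h(\phi)=f(h,\phi)+O(h^{p+1})$ for some integer $p\ge1$, and $1/h$ is an integer.

This covers Runge–Kutta methods and the Local Linearization scheme ($p=2$). The approximate model is
$$y_j=H(\Psi_h^{j/h}(\phi))+\varepsilon_j,\qquad \phi\sim\pi. \tag{$\mathcal M_h$}$$

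The densities of $(y_1,\dots,y_J)$ in the two models are denoted $p_Y$ and $p_{h,Y}$. We write $D$ for the total variation distance and $\mathcal H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $D\le\mathcal H$ and $\mathcal H^2\le2D$, and that $\mathcal H^2$ is jointly convex and decreases under Markov kernels. For two Gaussian laws with covariance $\sigma^2\mathrm{Id}$, it is at most the squared distance between their means divided by $4\sigma^2$.

## 3 Error on the law of the observations

**Theorem 1** *Assume H1, H2 and H3. For every $\sigma>0$ and $\delta>0$ there is a constant $C$ such that, for all small $h$ and all $J\ge1$,*
$$\mathcal H^2(p_Y,p_{h,Y})\le C\,J\,h^{pr-\delta}.$$

The constant depends on $F,H,\pi,\sigma,\delta$ and the scheme. Appendix A compares the laws of the exact and numerical sequences of turns. Appendix B shows that a clock error cannot be detected. Appendix C combines the two.

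The next result, proved in Appendix D, shows that both terms in the definition of $r$ are needed.

**Theorem 2** *Assume H1 and H2, let $H$ be the identity, and fix $p\ge1$.*

1. *Suppose that the coordinate functions have summable correlations under $f(1,\cdot)$, for the physical invariant measure. There is a scheme satisfying H3 such that, for every $\sigma>0$, $D(p_Y,p_{h,Y})\to1$ when $h\to0$ and $Jh^{2p}\to\infty$.*
2. *Suppose that $\alpha>1/2$ and that the $T$-orbits of $\pm1$ stay away from $0$. There are a scheme satisfying H3 and $\sigma_0>0$ such that, for $\sigma<\sigma_0$, $\liminf D(p_Y,p_{h,Y})\ge1/2$ when $h\to0$ and $Jh^{p/\alpha}\to\infty$.*

The construction of Guckenheimer and Williams gives systems as in part 2 for every irrational $\alpha\in(1/2,1)$: take $T'>\sqrt2$ and $\pm1$ preperiodic.

**Remark 1** An orbit crossing $\Sigma$ at distance $|x|$ from $\Gamma$ returns at distance about $|x|^\alpha$ from a tip. Moving the tip by $h^p$ causes a relative error $\min(1,h^p|x|^{-\alpha})$, whose square has an integral of order $h^{pr}$, up to a logarithm. A similar threshold appears in the linear response theory of cusp maps (Bahsoun and Galatolo, 2024).

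## 4 Estimation of parameters

Now let $F$, $\pi$ and $\sigma$ depend measurably on a parameter $\theta$, with $\pi(\cdot;\theta)$ any density concentrated on the corresponding set $\mathcal O$. Assumption H2 is no longer needed.

**Theorem 3** *Let $h\to0$ with $J\le h^{-pr_0}$.*

1. *If H1 and H3 hold at $\theta$ and $r_0<r(\theta)$, then*
$$E_\theta\left|\frac{p_{h,Y}(y;\theta)}{p_Y(y;\theta)}-1\right|\to0 .$$
2. *If these conditions hold for almost every $\theta$ under a prior $\Pi$, the exact and approximate posterior distributions satisfy $E\,D(p_{\theta|Y},p_{h,\theta|Y})\to0$. Here $y$ is drawn from the exact Bayesian model.*

Part 1 also implies that any test or confidence set has asymptotically the same level, power or coverage at $\theta$ in both models.

**Proof**

1. The expectation equals $2D(p_Y,p_{h,Y})$, which tends to $0$ under H2 by Theorem 1. Any density on $\mathcal O$ can be approximated in total variation by densities satisfying H2. This changes each law of the data by at most the approximation error, uniformly in $J$ and $h$.
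2. The expected distance between the posteriors is at most twice the distance between the joint laws of $(\theta,y)$. The latter equals $\int D(p_Y(\cdot;\theta),p_{h,Y}(\cdot;\theta))\,\Pi(d\theta)$, which tends to $0$ by dominated convergence. ∎

## 5 Application to the Lorenz equations

Consider
$$\dot f_1=\psi_1(f_2-f_1),\qquad \dot f_2=\psi_2f_1-f_2-f_1f_3,\qquad \dot f_3=f_1f_2-\psi_3f_3$$
for $\psi$ near $\psi^0=(10,28,8/3)$. By the computer-assisted theorem of Tucker (2002), these equations have a geometric Lorenz attractor with a locally eventually onto quotient map. We use this theorem in the form recorded by Luzzatto et al. (2005) and Araújo and Melbourne (2016). Araújo and Melbourne (2017) prove that the stable foliation is $C^{1+a}$. This gives H1(b)–(d).

At $\psi^0$,
$$\lambda_u=\tfrac12(\sqrt{1201}-11),\qquad\lambda_{ss}=\tfrac12(\sqrt{1201}+11),\qquad\lambda_s=\tfrac83,$$
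so $\alpha\approx0.225$ and $r=2$. A resonance would be a non-trivial relation $n_1\lambda_u=n_2\lambda_{ss}+n_3\lambda_s$ with integers $n_i\ge-1$, at most one of them negative. Irrationality forces $n_1=n_2\ge0$, and then $33n_1+8n_3=0$, which has only the zero solution. Thus H1 holds at $\psi^0$. The eigenvalues are local coordinates for $\psi$, so it also holds at almost every nearby $\psi$.

**Corollary 1** *For the Lorenz equations at $\psi^0$, under H2 and H3,*
$$D(p_Y,p_{h,Y})\le C_\delta\sqrt J\,h^{p-\delta}\qquad\text{for every }\delta>0.$$
*Theorem 3 applies with any $r_0<2$ to any prior under which $\psi$ has a density supported close enough to $\psi^0$.*

The Local Linearization scheme is therefore valid for $h^{-4+\delta}$ observations, and a fourth-order Runge–Kutta scheme for $h^{-8+\delta}$. Correlations decay exponentially (Araújo and Melbourne, 2016), so part 1 of Theorem 2 applies.

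**Remark 2** The exact flow with parameter $\psi^0+hv$, for a fixed vector $v$, is a scheme of order 1. Hence the parameters $\psi^0$ and $\psi^0+v/\lceil J^{1/2+\delta}\rceil$ cannot be told apart as $J\to\infty$. The faster scaling laws reported for deterministic systems by Horbelt and Timmer (2003) cannot hold locally uniformly in $\psi$ when the initial state is non-observed and has a density.

## 6 Discussion

For the attractors considered here, the step size needed for inference is a power of the length of the record. For the Lorenz equations it suffices that $h^p\le J^{-1/2-\delta}$, whereas pathwise accuracy requires an exponentially small step.

The results have limitations. The constants are not explicit and may be very large when $\sigma$ is small. Adaptive step sizes and rounding errors are not covered. Theorem 3 concerns the parameters, and makes no claim about the conditional law of $\phi$ or the cost of integrating over it. The lower bounds use schemes built for the purpose, and a particular scheme may do better. Finally, when $\alpha>1/2$ we do not know whether large noise improves the exponent.

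## A The law of the itinerary

### A.1 Conventions

Put $\kappa=h^p$. We may assume $J\le\kappa^{-2}$, since Theorem 1 is trivial otherwise. We never consider more than $\kappa^{-3}$ returns to $\Sigma$.

We increase $\vartheta<1$ and decrease $a\le 1$ so that they serve for all the contraction rates and Hölder exponents below. Let $m=\lceil A_0\log(1/\kappa)\rceil$, with $A_0$ so large that $\vartheta^{am/2}\le\kappa^{100/\alpha}$. A quantity is *negligible* if it is $O(\kappa^{40})$.

The coordinate $x$ is only $C^{1+a}$. We therefore also fix a smooth function $\chi$ on $\Sigma$ that vanishes exactly on $\Gamma$ and is $C^1$-close to $x$. Curves tangent to the cones are graphs over $\chi$, and $dx/d\chi\asymp1$ along them.

### A.2 The numerical return map

By backward error analysis (Hairer et al., 2006, Chapter IX), for every $M$ there is a field $F_h=F+\sum_{i=p}^Mh^iF_i$ whose time-$h$ flow differs from $\Psi_h$ by $O(h^{M+2})$, in every $C^k$ norm on compact sets. We spread this defect over each step with a smooth cut-off in time. The numerical solution then lies on a trajectory of a time-dependent field that is within $O(h^{M-1})$ of $F_h$ in $C^2$.

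**Lemma 1** *There is a function $d\asymp|x|^\alpha$ on $\Sigma$ which, on each side of $\Gamma$, is a Lipschitz function of $P(q)$. On each side there are Lipschitz functions $\Xi$, $A\ge c$ and $\tau_0$ with the following property. If a curve passes through $q$ with direction $\zeta$ in the cone, then the image direction, the inverse expansion and the return time are*
$$\zeta'=\Xi(q,d,\zeta),\qquad \frac{d\chi}{d\chi'}=d^{1/\alpha-1}A(q,d,\zeta),\qquad \tau=-\frac{\log d}{\lambda_s}+\tau_0(q,d).\tag{1}$$
*After a change of coordinates on $\Sigma$ that is $O(\kappa)$-close to the identity in $C^3$, the same holds for $F_h$, with the same $\Gamma$. The objects $P,d,\alpha,\lambda_s,\Xi,A,\tau_0$ change by $O(\kappa)$ uniformly.*

**Proof** A smooth finite-parameter unfolding of a non-resonant hyperbolic equilibrium is locally linearizable by a map that is $C^k$ jointly in the state and the parameters, for any given $k$ (Il'yashenko and Yakovenko, 1991). Applied to the family $F+\sum_i t_iF_i$, this gives linearizing charts for $F$ and $F_h$ that are $O(\kappa)$-close in $C^4$.

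Near $\Gamma$, each return map is then the composition of a diffeomorphism, of the linear passage
$$(x^\circ,z^\circ)\mapsto(d,\;z^\circ d^{\lambda_{ss}/\lambda_s}),\qquad d=|x^\circ|^\alpha,$$
and of a second diffeomorphism. The passage takes time $-\lambda_s^{-1}\log d$. The diffeomorphisms and their transit times for $F$ and $F_h$ are $O(\kappa)$-close in $C^3$. We straighten the singular curve of $F_h$ onto $\Gamma$.

Differentiation gives (1). Indeed $d^{\lambda_{ss}/\lambda_s-1}$ is Lipschitz in $d$ and in the exponent, because $\lambda_{ss}>2\lambda_s$, and the cone condition at the tips bounds $A$. The function $|x^\circ|^\alpha$ is Lipschitz in $\alpha$. Away from $\Gamma$ all the maps are smooth, and we extend $d$ as a positive smooth function. ∎

Let $q_k$ and $\tilde q_k$ be the exact and numerical crossings of $\Sigma$. Tildes always refer to the numerical model. The *letter* $\omega_k$ is the sign of $\chi$ at the $k$th crossing.

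In this appendix an orbit is *killed*, and receives the letter † from then on, when $|\chi|<\kappa^{12/\alpha}$. Surviving returns have $d\ge c\kappa^{12}$ and last $O(\log(1/\kappa))$. During one of them, errors and their first two derivatives are amplified by at most a fixed power of $1/\kappa$. For $M$ large, the numerical return map on $\Sigma\times\mathbb R$ (point and time) therefore agrees in $C^2$ with that of $F_h$ up to any prescribed power of $\kappa$. In particular,
$$\tilde q_{k+1}=P(\tilde q_k)+O(\kappa).\tag{2}$$

The cones are invariant for both systems. Curves tangent to them are expanded, and directions in them are contracted, at exponential rates. For the numerical system this is checked over a fixed number of returns. Either the orbit passes near $\Gamma$, where $d\chi/d\chi'$ and $\partial_\zeta\Xi$ tend to $0$, or it stays close to an exact orbit.

Differentiating (1) now shows that the images of a segment have uniformly bounded curvature. The crossing time along them has its first two derivatives bounded by a fixed power of $1/\kappa$. So the time dependence of the numerical remainder has a negligible effect, even when summed over $\kappa^{-3}$ returns.

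### A.3 Reduction to a segment

By a partition of unity made of squares of smooth functions, we may assume that $\pi$ is supported in a flow box leading to $\Sigma$. The exact and numerical maps $\phi\mapsto(\text{point},\text{time})$ of arrival are $O(\kappa)$-close in $C^1$. By H2 their image laws are at Hellinger distance $O(\kappa)$. Given the same arrival, the finitely many earlier means differ by $O(\kappa)$.

At a cost $O(\kappa^2)$ in $\mathcal H^2$, we may thus start both systems from the same random point of $\Sigma$ at the same time. We condition on this time, and on a segment from a parallel family tangent to the cones.

By convexity it is enough to treat one such segment. It carries a density $\rho$ with $\sqrt\rho$ uniformly Lipschitz, supported at a fixed distance from its ends. We leave $\rho$ unnormalized. Its mass is bounded, and we still speak of probabilities.

For a word $\omega=(\omega_0,\dots,\omega_{n-1})$, the surviving points with these letters form an interval. Its image at the $n$th crossing is called an *arc*. Let $\rho_\omega(\chi)$ be the unnormalized density on this arc, extended by zero.

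**Lemma 2** *In both models, $\sum_{|\omega|=n}\mathrm{Var}(\rho_\omega)\le C$ for all $n$, where $\mathrm{Var}$ is the total variation of a function. For the exact model this also holds without killing.*

**Proof** Fix $k_0$ such that $G=d\chi_n/d\chi_{n+k_0}\le1/4$ along any arc, and set $G=0$ at killed points. The variations of the descendants of $\rho_\omega$ after $k_0$ returns add up to
$$\mathrm{Var}(\rho_\omega G)\le\tfrac14\mathrm{Var}(\rho_\omega)+\int\rho_\omega\,|dG|.$$

By (1) and the curvature bound, the variation of $G$ on an interval of length $\varrho$ is at most $C(\varrho^c+\kappa^c)$. This uses the fact that $d^{1/\alpha-1}$ vanishes at the cuts. Choose $\varrho$ so that this variation is at most $1/4$.

On each interval of a grid of mesh $\varrho$, the supremum of $\rho_\omega$ is at most its variation plus its average. The sums $V_n$ in the statement therefore satisfy $V_{n+k_0}\le V_n/2+C$. ∎

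In particular, $\chi(q_n)$ and $\chi(\tilde q_n)$ have bounded densities. Define along an orbit
$$e_k=\min(1,\kappa m/d_k)\quad(k\ge0),\qquad e_{-1}=\min\big(1,\kappa/\sqrt{\rho(q_0)}\big).$$
In both models,
$$E\,e_k^2\le C\kappa^rm^3\qquad(k\ge-1).\tag{3}$$

### A.4 Comparison of the itineraries

Let $\eta_\pm$ be the inverse branches of $T$, extended by constants to non-decreasing functions on $I$. Their composition $\eta_w$ along any word $w$ is $C\vartheta^{|w|}$-Lipschitz.

**Lemma 3** *Let an exact and a numerical orbit start on the segment and share $n$ letters. Assume $x(q_n)-x(\tilde q_n)=O(\kappa)$, which holds if they share $m$ further letters.*

*For $k<n$, their $k$th crossing points, directions and values of $d$ differ by $O(\kappa)$, and so do $q_n$ and $\tilde q_n$. If $e_k<1$, the factors $d\chi_k/d\chi_{k+1}$ have ratio $1+O(e_k)$. The $k$th return times, and the positions at equal times during that return, then differ by $O(e_k)$.*

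**Proof** By (2), $x(\tilde q_k)=\eta_{\omega_k}(x(\tilde q_{k+1})+O(\kappa))$. Telescoping gives
$$x(\tilde q_k)=\eta_{\omega_k\dots\omega_{n-1}}(x(\tilde q_n))+O(\kappa),\tag{4}$$
and the exact orbit satisfies this without error. So the $x$-coordinates agree to $O(\kappa)$.

The coordinate $z_{k+1}$ is a Lipschitz function of $(x_{k+1},z_k)$, and the leaves are contracted. A forward induction gives the bound on the points, hence on $d_k$, and then on the directions by (1).

If $e_k<1$, then $\log(\tilde d_k/d_k)=O(\kappa/d_k)$ and $|\log d_k|=O(m)$. The remaining claims follow from (1) and the explicit linear flow near $o$. ∎

We also use a two-sided form of the chain rule for the Hellinger distance (compare Jayram, 2009).

**Lemma 4** *Let $Q,\tilde Q$ be two laws of $(G_0,\dots,G_n)$. Suppose that the conditional laws of $G_k$ given the past satisfy $\mathcal H^2\le a_k+\tilde a_k$, where $a_k,\tilde a_k\ge0$ are functions of the past. Then*
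$$\mathcal H^2(Q,\tilde Q)\le10\sum_k(E_Qa_k+E_{\tilde Q}\tilde a_k).$$

**Proof** Let $p_k,\tilde p_k$ be the densities of $(G_0,\dots,G_k)$. Stop when their ratio first leaves $[1/4,4]$. By telescoping the affinities, the squared distance between the stopped laws is the sum over $k$ of the conditional squared distances, integrated against $\sqrt{p_{k-1}\tilde p_{k-1}}$ over the unstopped pasts. This is at most $2\sum_k(E_Qa_k+E_{\tilde Q}\tilde a_k)$.

On a stopped history, $p_k+\tilde p_k\le5(\sqrt{p_k}-\sqrt{\tilde p_k})^2$. Revealing the remaining coordinates therefore multiplies the squared distance by at most 5. ∎

**Proposition 1** *The exact and numerical laws of the first $n\le\kappa^{-3}$ letters satisfy $\mathcal H^2\le Cn\kappa^rm^5$.*

**Proof** Fix a word $\omega$ of length $n$ that has positive probability in both models. The next letter is the same function of $\chi$ in both, so it suffices to compare the normalizations of $\rho_\omega$ and $\tilde\rho_\omega$.

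*Old endpoints.* Call an endpoint of the arc old if $n>m$ and it comes from an endpoint of the arc at crossing $n-m$. In that case all orbits with word $\omega$ were within $C\vartheta^m$ of that earlier endpoint. By Lemma 2 such words have probability $O(\vartheta^m)$ in the model concerned. We charge them a constant in $a_n$ or $\tilde a_n$, and now suppose that neither arc has an old endpoint.

*Overlap of the arcs.* On the exact arc put
$$e=\min\Big(1,\;e_{-1}+\sum_{\max(0,n-m)\le k<n}e_k\Big),$$
and define $\tilde e$ likewise on the numerical arc. Take $q_n$ on the exact arc with $e\le c$, for a small constant $c$. We claim that the numerical arc has a point with the same value of $\chi$.

Both branches are increasing. So, unless it comes from an end of the segment, the left endpoint of the numerical arc was created at some $k\ge n-m$ with $\omega_k=+$. Its orbit has $x(\tilde q_{k+1})\le-1+C\kappa$. On the other hand,
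$$x(q_{k+1})\ge-1+c'd_k\ge-1+c'\kappa m.$$
By (4) and monotonicity, $x(q_n)$ exceeds the $x$-coordinate of that endpoint by at least $c''\kappa m$. The same holds for an end of the segment, because $q_0$ is in the support of $\rho$. The right endpoint is symmetric.

The numerical arc thus contains a point with the same $x$ as $q_n$, far from its ends compared with $\kappa$. By Lemma 3 this point is within $O(\kappa)$ of $q_n$. Moving it by $O(\kappa)$ proves the claim.

*Comparison of the densities.* We have $\rho_\omega=\rho(q_0)\prod_{k<n}d\chi_k/d\chi_{k+1}$. On each arc, the product over $k<n-m$ is constant up to a negligible relative error, because the points involved vary by $O(\vartheta^m)$ and $d_k\ge c\kappa^{12}$. Lemma 3 applies to the other factors, and $\rho(\tilde q_0)/\rho(q_0)=1+O(e_{-1})$.

Hence there is a constant $\Lambda_\omega$ with $\Lambda_\omega\tilde\rho_\omega=\rho_\omega(1+O(e))$ where $e\le c$. The same argument applies where $\tilde e\le c$, with the roles exchanged. Therefore
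$$\int\Big(\sqrt{\rho_\omega}-\sqrt{\Lambda_\omega\tilde\rho_\omega}\Big)^2\le C\int e^2\rho_\omega+C\Lambda_\omega\int\tilde e^2\tilde\rho_\omega .$$

In a Hilbert space, $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\max(\|u\|,\|v\|)$. So the normalized densities satisfy
$$\mathcal H^2\le C\,E[e^2\mid\omega]+C\,\tilde E[\tilde e^2\mid\omega].$$
Lemma 4 and (3) conclude. ∎

## B A clock error cannot be detected

This appendix concerns the exact flow only. Lalley (1999) and Judd (2007) observed that Gaussian noise cannot separate two orbits that differ only for a short time. We choose such pairs with slightly different durations and obtain cancellation between them, in the spirit of Dolgopyat (1998). As in Luzzatto et al. (2005), the variation in duration comes from the saddle.

### B.1 Two interchangeable words

Sliding $\Sigma$ along the flow by a $C^{1+a}$ time makes it a union of strong stable leaves. The return time then becomes a function $\bar\tau(x)$.

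The *domain* of a word $w$ is the open interval on which $\eta_w$ is an inverse branch of $T^{|w|}$. On it, let $\tau_w(x)$ be the sum of $\bar\tau$ along the orbit from $\eta_w(x)$ to $x$.

Suppose that $x=\eta_\pm(x')$ and that $|x'-x''|$ is small compared with $|x|$ and with the distance from $x$ to $\partial I$. By Lemma 1, $x''$ is then in the domain of $\eta_\pm$, and
$$|\tau_\pm(x')-\tau_\pm(x'')|\le C\frac{|x'-x''|}{|x|},\qquad
\Big|\log\frac{\eta_\pm'(x')}{\eta_\pm'(x'')}\Big|\le C\frac{|x'-x''|}{|x|}+C|x'-x''|^a.\tag{5}$$

By Keller (1985) and H1(d), the transfer operator $\mathcal L$ of $T$ has a spectral gap:
$$\Big\|\mathcal L^n g-\rho_*\int g\Big\|_\infty\le C\vartheta^n\|g\|.\tag{6}$$
The norm is that of a Banach algebra containing the Hölder functions and, with bounded norm, the indicators of intervals. The invariant density $\rho_*$ is continuous, because $\mathcal L$ preserves the continuous functions that vanish outside $(-1,1)$. It is positive on $(-1,1)$ by H1(d).

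Consider backward orbits $(x_{-k})$ of the stationary process. Almost every one is dense in $[-1,1]$, by ergodicity, and satisfies $\inf_k|x_{-k}|\vartheta^{-k/2}>0$, by the Borel–Cantelli lemma. We can therefore fix $x_*\in(-1,1)$ and $\ell>0$ such that, given $x_0=x_*$, almost every past is dense and, with probability at least $1/2$,
$$\ell\vartheta^{k/2}\le|x_{-k}|\le1\quad\text{for all }k\ge1.$$

Call a finite word $v$ *regular* if the preimages of $x_*$ along it satisfy these inequalities. By (5), a small enough open interval $U\ni x_*$ lies in the domain of every regular word. On $U$, the maps $\eta_v$ have uniformly bounded distortion, and the functions $\tau_v$ are uniformly Lipschitz with oscillation at most $1/4$.

**Lemma 5** *There are two words $w^0,w^1$ of equal length, and a compact interval $E$ in both domains, such that $\eta_{w^0}(E)\cup\eta_{w^1}(E)\subset U$ and $\tau_{w^1}-\tau_{w^0}$ takes values above $1$ and below $-1$ on $E$.*

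**Proof** Let $x^+=T(1)\in(0,1)$. Some iterated image of $U$ contains $(0,1)$, and the next one contains $0$. So there is a word $u^0$ whose inverse branch sends a neighbourhood of $x^+$ into $U$, and a word $u$ that does the same for $0$.

Put $u^1=(u,-,+)$. Its inverse branch sends a left neighbourhood of $x^+$ into $U$, along orbits that approach $\Gamma$. Hence $\Theta=\tau_{u^1}-\tau_{u^0}$ tends to $+\infty$ as $x\uparrow x^+$. Choose $E=[x_1,x_2]$ in this neighbourhood, and $x_0\in E$, with
$$\Theta(x_1)+2<\Theta(x_0)<\Theta(x_2)-2.$$

A past that is both regular and dense provides a regular word $v$ with $\eta_v(U)$ arbitrarily close to $x_0$. Take $w^1=u^1vu^0$ and $w^0=u^0vu^1$. On $E$, the function $\tau_{w^1}-\tau_{w^0}$ is then within $1/2$ of $\Theta(x_0)-\Theta(x)$. ∎

### B.2 One block of observations

Fix a small $\delta>0$ and an integer $A_1\ge10$ with $8\vartheta^{A_1}\le\vartheta$. Put
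$$s=\kappa^\delta,\qquad K=m^2,\qquad L=A_1m\lceil m^3/s\rceil.$$

Given a word $u$ of length $2m$, draw $x_0$ uniformly in the interval $I(u)$ of points whose itinerary starts with $u$. Run the flow from $(x_0,0)\in\Sigma$, and define:

- $X(t)$, the orbit, with time origin at crossing $m$;
- $R$, the time from crossing $m$ to crossing $m+L$, truncated at $R_{\max}=C_*Lm$ for a large constant $C_*$;
- $u^+$, the word formed by letters $L,\dots,L+2m-1$;
- $Y_j=H(X(j-S))+\varepsilon_j$ for $S<j\le S+R_{\max}+3$, where $S\in\mathbb R$ is given.

**Lemma 6** *Let $2\pi/s\le|\nu|\le\kappa^{-2}$. For all $S$,*
$$E\,\big|E[e^{i\nu R}\mid Y,u^+]\big|\le C\kappa^{11}+\beta_\nu(u),$$
*where $\beta_\nu(u)\in[0,1]$ does not depend on $S$ and $\sum_u|I(u)|\beta_\nu(u)\le C\kappa^{11}$.*

**Proof** Draw $x_0$ uniformly in $I$, and write $x_k=T^kx_0$. We condition on $u$ at the end.

*Step 1: active cells.* Divide the first $L$ letters into cells of length $A_1m$. Near the middle of each cell, read a word $vwv'$ with $|v|=|v'|=m$ and $|w|=|w^0|$. Let $x_{v'}$ be the midpoint of $I(v')$. Call the cell *active* if $v$ is regular, $w\in\{w^0,w^1\}$, $I(v')\subset E$, and the number
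$$\varsigma=\tau_{vw^1}(x_{v'})-\tau_{vw^0}(x_{v'})$$
satisfies $|\varsigma|\le s$ and $\cos(\nu\varsigma)\le0$. Exchanging $w^0$ and $w^1$ does not affect activity.

For regular $v$, the function $\tau_{vw^1}-\tau_{vw^0}$ is uniformly Lipschitz on $E$, and its range contains $[-1/2,1/2]$. The set of $t$ with $|t|\le s/2$ and $\cos\nu t\le-1/2$ has measure at least $cs$, and hence so does its preimage. Apart from a negligible part near $\partial E$, this preimage yields active cells.

Under the invariant law, a cell is therefore active with probability at least
$$cs\sum_{v\text{ regular}}\eta_v'(x_*)\big(\rho_*(\eta_vx_*)-o(1)\big)\ge c's.$$
We have used bounded distortion, the continuity of $\rho_*$, the bound $\sum_v\eta_v'(x_*)\le C$ and the choice of $x_*$.

Activity is a union of at most $8^m$ intervals. Applying (6) once per cell, the activity indicators are within negligible total variation of an independent sequence with this success probability. The mean number of active cells is at least $cm^3$. So there are at least $K$ of them, except with negligible probability.

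*Step 2: the skeleton.* The skeleton consists of $x_{L+2m}$, the positions of the first $K$ active cells, and all the letters except their middle words. It determines $u$ and $u^+$. What remains is $\xi\in\{0,1\}^K$, the choice of $w^0$ or $w^1$ in each of these cells. Let $\varsigma_1,\dots,\varsigma_K$ be the corresponding numbers $\varsigma$.

Call the skeleton *good* if there are $K$ active cells and, for some $\xi$, all the $x_k$ with $k\le L+2m$ are at distance at least $\kappa^{12}$ from $\{0\}\cup\partial I$. The probability of a bad skeleton is at most $CL\kappa^{12}\le C\kappa^{11}$. Let $\beta_\nu(u)$ be its conditional probability given $u$, and fix a good skeleton.

The conditional weight of $\xi$ is proportional to $\eta_\omega'(x_{L+2m})$, where $\omega$ is the full word. Follow the orbits backwards from $x_{L+2m}$. Outside the stretches $vw$, all of them are within $C\vartheta^m$ of one another. Inside these stretches, regularity applies. By (5), every $\xi$ is admissible and keeps $|x_k|\ge c\kappa^{12}$, so $R$ is not truncated. Up to negligible errors,
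$$\Pr(\xi\mid\text{skeleton})=\prod_lp_l(\xi_l),\qquad R(\xi)=R(0)+\sum_l\varsigma_l\xi_l.$$
The first error is relative, and $p_l(\xi_l)\propto\eta'_{vw^{\xi_l}}(x_{v'})$ lies in $[c,1-c]$.

*Step 3: the means.* Split the observations into $K$ consecutive groups. The cuts are the times at which the orbit with $\xi=0$ completes each of the first $K-1$ active cells.

Let $\mathcal N_l(b,t)$ be the Gaussian density of group $l$ when bit $l$ equals $b$, the other bits are zero, and the orbit is delayed by $t$. During group $l$, the other bits move the crossing points negligibly. Their only other effect is the delay
$$U_l(\xi)=\sum_{l'<l}\varsigma_{l'}\xi_{l'},\qquad |U_l|\le Ks.$$

Up to $O(\kappa^{30})$, the conditional expectation of $|E[e^{i\nu R}\mid Y,\text{skeleton}]|$ given the skeleton is thus $\|W(1)\|_{L^1}$, where
$$W(t)=\sum_\xi\ \bigotimes_{l=1}^K\ p_l(\xi_l)\,e^{i\nu\varsigma_l\xi_l}\,\mathcal N_l(\xi_l,tU_l(\xi)).$$

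The means of $\mathcal N_l(0,0)$ and $\mathcal N_l(1,0)$ are at bounded Euclidean distance. Indeed, $k$ returns before the middle word, the two orbits differ by $O(\vartheta^{k/2})$ during a time $O(k)$, and negligibly once $k>m$. The middle word lasts a bounded time. After it, they lie on one strong stable leaf up to a delay $O(s)$, and $Lms^2\to0$.

The two densities therefore overlap by at least $c$. For $t_1,t_2\ge0$ and $\cos\varphi\le0$, we have $|t_1+t_2e^{i\varphi}|\le t_1+t_2-\frac12\min(t_1,t_2)$. It follows that
$$\big\|p_l(0)\mathcal N_l(0,0)+p_l(1)e^{i\nu\varsigma_l}\mathcal N_l(1,0)\big\|_{L^1}\le1-c.\tag{7}$$

*Step 4: expansion in the delays.* The $n$th derivative of a Gaussian density with respect to its mean, along unit vectors, has $L^1$ norm at most $C_n\sigma^{-n}$ in every dimension.

The $n$th derivative in $t$ of the mean vector in $W$ has Euclidean norm at most $C_n\sqrt{Lm}\,(Ks)^n$. This is at most $C_ns^{n/3}$, since $LmK^2s^2\le Cm^9s$. By the chain rule, $\|W^{(n)}(t)\|_{L^1}\le C_ns^{n/3}$ on $[0,1]$. With $n_*=\lceil33/\delta\rceil$, Taylor's formula gives
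$$\|W(1)\|_{L^1}\le\sum_{n<n_*}\|W^{(n)}(0)\|_{L^1}+C\kappa^{11}.$$

Expand $W^{(n)}(0)$ by the product rule, and write each $U_l$ as a sum. This gives at most $K^{2n}$ terms, in each of which the sum over $\xi$ factorizes over $l$. At most $2n$ factors are differentiated or multiplied by a power of $\varsigma_l\xi_l$. The others are bounded by (7). Hence
$$\|W^{(n)}(0)\|_{L^1}\le C_nK^{2n}(Lm)^{n/2}(1-c)^{K-2n},$$
which is negligible because $K=m^2$. Jensen's inequality removes the conditioning on the rest of the skeleton. ∎

Let $Z$ be an independent variable with a $C^\infty$ density supported in $[-1,1]$. For $|b|\le2$, let $Q_b(\cdot\mid u,S)$ be the law of
$$\big(u^+,\ S^+,\ (Y_j)_{S<j\le S^+}\big),\qquad S^+=S+b+R+\kappa Z.$$

**Proposition 2** *There is a function $0\le\Upsilon\le C\kappa^{-6}$, with $\sum_u|I(u)|\Upsilon(u)\le C\kappa^5$, such that for all $u$, $S$ and $|b|\le 2$,*
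$$\mathcal H^2\big(Q_b(\cdot\mid u,S),Q_0(\cdot\mid u,S)\big)\le Cb^2Lm\,\big(s^{-3}+\Upsilon(u)\big).$$

**Proof** Let $g$ be the conditional density of $R+\kappa Z$ given $(Y,u^+)$. Fourier inversion gives
$$\sup|g''|\le\int\nu^2\,|Ee^{i\nu\kappa Z}|\;\big|E[e^{i\nu R}\mid Y,u^+]\big|\,d\nu.$$
Frequencies below $2\pi/s$ contribute $O(s^{-3})$. Those above $\kappa^{-2}$ contribute $O(1)$, because the density of $Z$ is smooth. Lemma 6 handles the others. So $E\sup|g''|\le C(s^{-3}+\Upsilon(u))$, where $\Upsilon(u)=\int\nu^2\beta_\nu(u)\,d\nu$ over the middle range.

A non-negative $C^2$ function on $\mathbb R$ satisfies Glaeser's inequality $g'^2\le2g\sup|g''|$. The support of $g$ has length $O(Lm)$. Hence
$$\mathcal H^2(g,g(\cdot-b))\le\frac{b^2}4\int\frac{g'^2}g\le Cb^2Lm\sup|g''|.$$
Finally, both kernels are images, by the same map, of the law of $(Y,u^+,S^+)$. ∎

## C Proof of Theorem 1

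We work on the segment of Section A.3. Put $n_{-1}=0$, $n_i=m+iL$ for $i\ge0$, and $N=m+(J+2)L$. Let $u_i$ be the word formed by letters $n_i-m,\dots,n_i+m-1$.

*Step 1: a common law for the letters.* In either model, killing before crossing $N$ has probability $O(N\kappa^{12})$. Otherwise the first $N$ letters determine the $J$ means up to a negligible error.

By Proposition 1, at a cost $CN\kappa^rm^5$ in $\mathcal H^2$, we may draw the letters from the exact law in both models. The numerical means are then those of a numerical orbit with these letters. The probability that no such orbit exists obeys the same bound. From now on the exact orbit is not killed.

*Step 2: the clock error.* For each word $(\omega_0,\dots,\omega_{k+m})$, choose a surviving numerical orbit and a surviving exact orbit with these letters. Let $\Delta_k$ be the $k$th return time of the first minus that of the second. Set $\Delta_k=0$ if either does not exist.

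Let $B_i$ be $\sum_{n_{i-1}\le k<n_i}\Delta_k$, truncated to $[-1,1]$. It depends only on the letters up to the end of $u_i$. Put $\mathcal E_i=\sum_{n_{i-1}\le k<n_i}e_k$. By Lemma 3 and (3),
$$|B_i|\le C\mathcal E_i,\qquad E\,\mathcal E_i^2\le CL^2\kappa^rm^3.\tag{8}$$

*Step 3: blockwise approximation.* Given the letters, draw independently for each $i$ a point uniformly among those of $I$ whose itinerary starts with letters $n_i-m,\dots,n_{i+1}+m-1$. Let $X_i$ and $R_i$ be its orbit and duration, as in Section B.2.

Choose also a reference exact orbit from the segment with the same first $2m$ letters. Let $\hat S_0$ be the time of its crossing $m$. With independent copies $Z_i$ of $Z$, and $Z_{-1}=0$, define
$$\hat S_{i+1}=\hat S_i+b_i+R_i+\kappa Z_i,\qquad
b_i=\begin{cases}B_i-\kappa Z_{i-1}&\text{for }\mathcal M_h,\\ -\kappa Z_{i-1}&\text{for }\mathcal M.\end{cases}$$
The clock error of each block is thus entered one block late. This makes $b_i$ known before the new letters of block $i$ are drawn.

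In both models, replace the mean of $y_j$ by $H(X_i(j-\hat S_i))$ when $\hat S_i<j\le\hat S_{i+1}$. For $j\le\hat S_0$, use the reference orbit.

Consider the event that both orbits exist and survive, and that every $\mathcal E_i$ with $i\le J+1$ is below a small constant. Its complement has probability $O(JL^2\kappa^rm^5)$. On this event no truncation occurs. The orbit $X_i$ agrees with the exact orbit, up to a time shift and a negligible error, between crossings $n_i-m/2$ and $n_{i+1}+m/2$. In each model, crossing $n_i$ occurs at time $\hat S_i+b_i$, again up to a negligible error.

By Lemma 3, the replacement changes each of the $O(Lm)$ means of block $i$ by $O(\mathcal E_i+\mathcal E_{i+1}+\mathcal E_{i+2})$. The initial means are treated in the same way. By (8), the total cost in $\mathcal H^2$ is $O(JL^3\kappa^rm^5)$.

*Step 4: a Markov law for the letters.* At crossing $n_i-m$, write the density of each arc in the coordinate $x$. It is $\rho_\omega$ times a uniformly Hölder factor. Replace it by its averages on the intervals $I(u)$ with $|u|=2m$. By Lemma 2, the total $L^1$ error is $O(\vartheta^{am})$.

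At a negligible cost in total variation, we may therefore assume the following. Given all the letters up to the end of $u_i$, the next $L$ letters are those of a uniform point of $I(u_i)$. By Lemma 2 again, $\Pr(u_i=u)\le C|I(u)|$ before this modification. After it we still have
$$E\,b_i^2\le CL^2\kappa^rm^3,\qquad E\,\Upsilon(u_i)\le C\kappa^5.$$

*Step 5: conclusion.* Let $G_0$ consist of $u_0$, $\hat S_0$ and the observations up to time $\hat S_0$. It has the same law in both modified models. Let
$$G_{i+1}=\big(u_{i+1},\ \hat S_{i+1},\ (y_j)_{\hat S_i<j\le\hat S_{i+1}}\big).$$
Each block lasts more than one time unit, so $(G_0,\dots,G_J)$ determines $(y_1,\dots,y_J)$.

Given everything drawn before block $i$, the variable $G_{i+1}$ has law $Q_{b_i}(\cdot\mid u_i,\hat S_i)$. Compare each modified model with the Markov chain that has the same initial law and kernel $Q_0$. Convexity, Proposition 2 and Lemma 4 bound each squared distance by
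$$C\sum_{i<J}Lm\,\big(s^{-3}E\,b_i^2+4E\,\Upsilon(u_i)\big)\le CJL^3s^{-3}\kappa^rm^4 .$$

Since $L\le Cm^4/s$ and $s=\kappa^\delta$, all the costs above are $O(J\kappa^{r-7\delta})$. The triangle inequality gives Theorem 1, after renaming $\delta$. ∎

## D Proof of Theorem 2

**Part 1.** Let $\Psi_h$ be the exact time-$h$ flow of $F(\cdot-\kappa v)$, for a unit vector $v$. Under $\mathcal M_h$,
$$y_j=f(j,\phi-\kappa v)+\kappa v+\varepsilon_j,$$
and the law of $\phi-\kappa v$ tends to $\pi$ in total variation.

Let $\mu$ be the physical measure, $\bar\mu$ its mean, and $\bar y$ the empirical mean of the data. If $\phi\sim\mu$, summable correlations make $\sqrt J(\bar y-\bar\mu)$ tight under $\mathcal M$. Tightness passes to every initial law that is absolutely continuous with respect to $\mu$.

Since $\rho_*>0$ on $(-1,1)$, a point with law $\pi$ can be coupled, on its strong stable leaf, with a point having such a law. This changes $\sum_jf(j,\phi)$ by $O(1)$.

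Thus $\bar y=\bar\mu+O_P(J^{-1/2})$ under $\mathcal M$, while $\bar y=\bar\mu+\kappa v+O_P(J^{-1/2})$ under $\mathcal M_h$. The two laws separate when $J\kappa^2\to\infty$.

**Part 2.** By discarding observations we may assume $J\le\kappa^{-2}$.

*The scheme.* Let $V$ be a smooth field supported in a thin flow box just upstream of $\Sigma$, pushing the returning orbits towards increasing $x$. Let $\Psi_h$ be the exact time-$h$ flow of $F+\kappa V$. Then
$$x(\tilde q_{k+1})-T(x(\tilde q_k))\in[c\kappa,C\kappa].\tag{9}$$

Let $\mathcal B$ be a small box around $o$ in the linearizing chart, which the exact separatrices never approach again after leaving. By Gronwall's lemma, in either model a stay of duration $t$ in $\mathcal B$ is followed by an excursion of duration at least $\max(2,c\min(t,\log(1/\kappa)))$.

Let $\gamma$ be the exact separatrix with tip at $x=-1$, parametrized so that $\gamma([0,1])\subset\mathcal B$. Put $M_k=(T^k)'(-1)$. Fix a small $\epsilon>0$, and let $n$ be the first index with $\kappa M_n\ge\epsilon$. Let $t_1$ be the integer part of the time at which $\gamma$ makes its $n$th return after the tip. Let $t_0$ be an integer with $e^{-\lambda_st_0}\asymp\epsilon_2\kappa$. The constants are chosen with $\epsilon_2\ll\epsilon_1\ll\epsilon$.

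Consider an orbit that leaves $\mathcal B$ along $\gamma$ after a stay of at least $t_0-1$. Distortion is bounded near the orbit of $-1$, which avoids $0$. In the exact model, its offset in $x$ from $\gamma$ after $k\le n$ returns is $O(\epsilon_2\kappa M_k)$. In the numerical model the offset is of order exactly $\kappa M_k$, because the errors in (9) have one sign and $\sum_k1/M_k<\infty$. The accumulated time lags are $O(\epsilon_2\epsilon)$ and $O(\epsilon)$ respectively. So near time $t_1$ the exact orbit is within $\epsilon_1/2$ of $\gamma$, while the numerical orbit has a transverse offset of at least $c\epsilon$.

*The test.* Let $c_1$ be a small constant and $t_2$ a large fixed integer. The window of $j$ consists of the $t_0$ indices ending at $j-t_2$. Say that $j$ is *marked* if both of the following hold.

- For every $k\le t_0$, the averages of $|y_i-o|^2$ over the first $k$ and over the last $k$ indices of the window are at most $c_1$.
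- For some $t\in[0,1]$, $|y_j-\gamma(t)|\le\epsilon_1$ and $|y_{j+t_1}-\gamma(t_1+t)|\le\epsilon_1$.

Put $\Lambda=Je^{-\lambda_ut_0}\asymp J\kappa^{1/\alpha}$, which tends to infinity.

*The exact model.* Count the visits of $x_k$ to $(0,ce^{-\lambda_ut_0})$ among the first $cJ$ returns. By (6) and $\rho_*(0)>0$, this count has mean of order $\Lambda$ and variance $O(\Lambda)$. By the ergodic theorem these returns occur before time $J/2$, with probability tending to one.

For $\sigma$ small, each such visit produces a marked index with conditional probability at least $0.99$. Indeed the first condition fails with probability at most $2\sum_ke^{-ck/\sigma^2}$, and the second with probability at most $e^{-c/\sigma^2}$. By Markov's inequality there are at least $c_2\Lambda$ marked indices with asymptotic probability at least $0.9$, where $c_2$ does not depend on $\sigma$.

*The numerical model.* Killing has probability tending to zero, so we ignore it. Suppose that the last stay in $\mathcal B$ seen in the window is preceded by $k$ indices and followed by $k'$. If there is no such stay, take $k=0$ and $k'=t_0$. By Lemma 2, the expected number of such $j$ is at most $C\Lambda e^{\lambda_u(k+k')}$.

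By the bound on excursions, at least $ck$ of the first $k$ states are outside $\mathcal B$, and so are all of the last $k'$. For $c_1$ small enough, the first condition then has conditional probability at most $e^{-c(k+k')/\sigma^2}$.

If $k=k'=0$, the stay lasts at least $t_0-1$. The second condition then requires a noise term of size at least $\epsilon_1$ at $j$ or at $j+t_1$. This has probability at most $e^{-c/\sigma^2}$.

Summing over $k$ and $k'$, the expected number of marked indices is at most $C\Lambda e^{-c/\sigma^2}$ for $\sigma$ small. For $\sigma<\sigma_0$, the probability of at least $c_2\Lambda$ marks is below $0.1$. Hence $\liminf D(p_Y,p_{h,Y})\ge1/2$. ∎
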